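# Feature Selection with the Lorenz Loss Is Minimax Optimal under Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large classification problems often combine many irrelevant features with unreliable labels. Convex losses are sensitive to wrong labels, while nonconvex losses can have poor local minima. In this paper we show that the Lorenz loss of Barbu, She, Ding and Gramajo avoids both problems. For any centered log-concave design, every stationary point has an error within a constant factor of the best possible, up to a sampling term, even when the labels are corrupted after the data are seen. Logarithmic growth is the threshold: under mild regularity, no faster growing loss has this property. For selecting $k$ of $M$ features from $N\le M$ observations with a fraction $\eta$ of wrong labels, thresholded gradient descent on the Lorenz loss attains the minimax rate $\eta+k\log(M/k)/N$ when the restricted condition number is bounded. It does not need to know $\eta$, and it reads only $O(kN+kM\log^2M)$ entries of the data matrix.

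## 1 Introduction

Sparse linear classifiers are often trained on data whose labels cannot all be checked. Several things are asked of a feature selection method in this situation.

- **Accuracy.** With correct labels, the error should decrease at the optimal rate, which is of order $1/N$.
- **Noise tolerance.** A fraction $\eta$ of wrong labels should add only $O(\eta)$ to the error, wherever those labels are placed.
- **No noise-dependent tuning.** The amount and the kind of noise are unknown.
- **Reliable optimization.** The guarantee should cover the points that a local method finds.
- **Efficiency.** A few passes over the data should suffice.

Barbu, She, Ding and Gramajo [1] proposed Feature Selection with Annealing (FSA), which alternates gradient steps with the removal of small coefficients. For noisy labels they introduced the *Lorenz loss*
$$\ell(z)=\ln\big(1+(1-z)_+^2\big). \tag{1}$$
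It was the most successful loss in their experiments with noisy labels. Their theorem concerns the squared and logistic losses in fixed dimension. It does not cover the Lorenz loss, separable data or corrupted labels.

In this paper we prove that this loss meets all five requirements. The reason is that its derivative along the ray through $\beta$ acts as a counter. Each badly misclassified example pulls $\beta$ toward zero with a force of order one, however far from the boundary it lies. Only examples inside the margin push outward. When the forces balance, the width of the margin is proportional to the training error. Thus the loss generates its own annealing schedule for the margin.

### 1.1 Some Related Works

We group the related works into convex losses, localization methods, one-bit compressed sensing and thresholding methods.

**Convex losses.** Their sensitivity to label noise was shown in [3]. With adversarial labels they lose an unbounded factor over $\eta$, even on Gaussian designs [4]. Under density bounds like ours, the worst-case error of logistic regression is $\sqrt\eta$ up to logarithms [5, 6]. Theorem 2.2 shows that the obstacle is superlogarithmic growth, whether or not the loss is convex.

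**Localization methods.** Awasthi, Balcan and Long [7] obtained error $O(\eta)$ on log-concave designs by minimizing hinge losses in shrinking bands. Sparse versions are given in [8, 9, 10], and [11] treats an arbitrary intercept. The methods of [9, 10] have optimal sample size up to polylogarithmic factors when the noisy examples are independent. The principle of matching the band to the current error comes from this line of work.

The closest landscape result is due to Diakonikolas, Kontonis, Tzamos and Zarifis [4]. They show that the stationary points of a sigmoid loss on the sphere have error $O(\eta)$, up to sign, when its temperature is tuned to $\eta$. Weights inversely proportional to the margin, like those of the Lorenz gradient, are used for Massart noise in [12, 13]. To our knowledge, no fixed loss was known to have only $O(\eta)$-accurate unconstrained stationary points under adversarial noise.

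**One-bit compressed sensing.** Here the guarantee must hold for all signals and all corruptions at once, as ours does. Matsumoto and Mazumdar [14] obtained the optimal rate for standard Gaussian designs up to logarithmic factors in both terms; see also [15]. For log-concave designs, the uniform guarantee in [8] has a slower polynomial rate in $N$. We obtain the minimax rate up to a constant in both cases. Logistic and probit labels are treated in [16, 17]. Our analysis of such labels follows the idea of Li and Duan [18] that a misspecified convex loss recovers the right direction.

**Thresholding methods.** Quantile thresholding is developed in [1, 2]. We keep more than $k$ variables to control its error, as in [2, 19].

## 2 The Lorenz Selection Algorithm

Let $(x_i,y_i)\in\mathbb R^M\times\{-1,1\}$, $i=1,\dots,N$, be the training examples, with $M\ge2$. We use the Lorenz loss without a penalty:
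$$L(\beta)=\frac1N\sum_{i=1}^N\ell(y_ix_i^T\beta),\qquad G(\beta)=-\nabla L(\beta).$$
The operator $\Theta^\#(v;s)$ keeps the $s$ entries of $v$ that are largest in magnitude and sets the others to zero.

### 2.1 Basic Algorithm Description

Given a working sparsity $s$, put
$$\Lambda=\ln\frac{e\max(M,N)}{s},\qquad \delta=\frac{s\Lambda}{N}.$$
A scale $R\ge0$ is *calibrated* for a direction $b$ if
$$\langle G(Rb),b\rangle\le0\quad\text{and}\quad\langle G(Rb),Rb\rangle\ge-\delta^2. \tag{2}$$
Any local minimizer of $R\mapsto L(Rb)$ on $[0,\infty)$ is calibrated. The algorithm alternates this line search with a thresholded gradient step of size $\alpha$.

**Algorithm 1: Lorenz Selection**

1. Set $b=\Theta^\#(G(0);s)$ and normalize it so that $\|b\|_2=1$.
2. Repeat $N^{iter}$ times:
   - Find a calibrated scale $R$ for $b$, and set $G=G(Rb)$.
   - Set $b\leftarrow\Theta^\#\big(b+\alpha(G-\langle G,b\rangle b);\,s\big)$ and normalize.
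3. Output $b$.

Unlike FSA, this algorithm lets a removed variable return.

### 2.2 Some Implementation Details

The line search uses only the numbers $y_ix_i^Tb$. If $\langle G(0),b\rangle\le0$, take $R=0$. Otherwise $\langle G(Rb),Rb\rangle$ is positive for small $R$ and nonpositive for large $R$. It is Lipschitz in $\ln R$ with an absolute constant, so bisection finds a calibrated scale.

**Large Scale Implementation.** An example is *active* if $Ry_ix_i^Tb<1$. Deciding this requires $s$ entries of $x_i$, and only active examples contribute to $G$. This suggests the following schedule.

Order the examples at random and let $n_0=\lceil Ks\Lambda\rceil\le N$. Initialize on the first $n_0$ examples. Then run $T_0$ iterations on the first $n$ examples, for $n=n_0,2n_0,4n_0,\dots$ and finally $n=N$, using $\delta=s\Lambda/n$ in (2). If more than $n_0$ examples are ever active, stop and output the current $b$. The constants $K$ and $T_0$ are given below.

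### 2.3 Convergence and Consistency Theorem

Let the $x_i$ be independent copies of a vector $x$ with $\Sigma=\mathbb Exx^T\succ0$, and write $\|v\|_\Sigma^2=v^T\Sigma v$. We use two conditions.

**(A)** There is $a\in(0,1]$ such that, for every $\Sigma$-orthonormal pair $u,v$, the vector $(u^Tx,v^Tx)$ has a density $p$ with
$$a\,\mathbf 1\{\|q\|_2\le a\}\le p(q)\le a^{-1}e^{-a\|q\|_2}.$$

**(B)** $\kappa^{-1}\|v\|_2^2\le\|v\|_\Sigma^2\le\|v\|_2^2$ for all $3s$-sparse $v$.

Every centered log-concave distribution satisfies (A) with an absolute constant $a$, whatever its covariance [20, 21].

For a reference vector $\beta^*\ne0$ with at most $k\le s$ nonzero entries, define
$$\eta=\frac1N\#\{i:y_ix_i^T\beta^*\le0\},\qquad\varepsilon=\eta+\delta,\qquad \operatorname{err}(\beta)=P\{(x^T\beta)(x^T\beta^*)\le0\}.$$
Let $b^*=\beta^*/\|\beta^*\|_2$.

**Theorem 2.1.** *Assume (A). There are positive constants $c_0,C_0,C$, depending only on $a$, for which the following hold. Parts (i) and (ii) hold with probability at least $1-e^{-s\Lambda}$, simultaneously for all label vectors and all $\beta^*$.*

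*(i) Let $S$ contain the support of $\beta^*$, with $|S|\le s$. Every stationary point $\beta$ of $L$ restricted to the variables in $S$ satisfies*
$$\operatorname{err}(\beta)\le C\varepsilon .$$

*(ii) Assume also (B), $s\ge\min(M,C_0\kappa^4k)$ and $\alpha=c_0/\sqrt\kappa$. Every nonzero solution of*
$$\beta=\Theta^\#\big(\beta+\alpha\|\beta\|_2G(\beta);s\big) \tag{3}$$
*satisfies $\operatorname{err}(\beta)\le C\varepsilon$. For $N^{iter}\ge C_0\kappa^2\Lambda$, the output of Algorithm 1 satisfies*
$$\|b-b^*\|_2\le C\sqrt\kappa\,\varepsilon,\qquad\operatorname{err}(b)\le C\kappa\varepsilon. \tag{4}$$

*(iii) Under the conditions of (ii), take $K=C_0\kappa$ and $T_0=\lceil C_0\kappa^2\ln K\rceil$. Let the labels and $\beta^*$ depend arbitrarily on the data, but not on the random order. The large scale implementation satisfies (4) with probability at least $1-e^{-s\Lambda}$. It reads at most*
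$$C_\kappa\min\{NM,\ s(N+M\Lambda^2)\}$$
*entries of the data matrix, counted with repetition, where $C_\kappa$ depends only on $a$ and $\kappa$.*

*(iv) Let $x$ be centered Gaussian and $\beta^*$ fixed. Let $(x_i,y_i^\circ)$ be i.i.d., with $P(y^\circ=1\mid x)$ a function of $x^T\beta^*$. Suppose $\operatorname{sign}(x^T\beta^*)$ is a Bayes classifier with error $\nu\le c_0$. With probability at least $1-e^{-s\Lambda}$, for all $y$ differing from $y^\circ$ in at most $\tau N$ places, parts (i) and (ii) hold with $\varepsilon$ replaced by*
$$\xi=\sqrt{\nu\delta}+\delta+\tau\ln(e+\nu/\tau).$$

The proofs are given after the references.

Part (i) needs no condition on the correlations. With $s=M$ it describes all stationary points of the unconstrained loss. It also applies to the original FSA. If FSA with the unpenalized Lorenz loss converges on a final set $S$, we may take $\beta^*$ to minimize the training error on $S$. The limit is then within a constant factor of the best classifier on $S$, up to $\delta$.

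Part (ii) gives variable selection. If each nonzero $|b_j^*|$ exceeds $2C\sqrt\kappa\,\varepsilon$, the $\|\beta^*\|_0$ largest entries of $b$ are exactly the true variables.

Part (iv) includes logistic, probit and randomly flipped labels. With $\tau=0$ the error tends to zero although a fixed fraction of the labels is wrong, and the algorithm is not told the noise model.

### 2.4 Limits of Other Losses and Other Estimators

**Theorem 2.2.** *Let $x$ be standard Gaussian.*

*(i) Let $M=2$. Consider a nonincreasing $C^1$ margin loss whose negative derivative $\tilde\psi$ is bounded, with $\tilde\psi(0)>0$ and $\int_0^\infty z\tilde\psi(z)\,dz<\infty$. Suppose*
$$t\,\tilde\psi(-t)\to\infty\qquad(t\to\infty). \tag{5}$$
*For every $Q$ and all sufficiently small $\eta>0$, there is a label distribution with $P\{y\ne\operatorname{sign}(x^T\beta^*)\}\le\eta$ under which every stationary point of the population risk has $\operatorname{err}(\beta)>Q\eta$.*

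*(ii) There are absolute constants $c,C$ such that the following holds for $2\le k\le M/C$. For every estimator there are a $k$-sparse $\beta^*$ and an adversary changing at most $\eta N$ of its labels such that, with probability at least $1/4$,*
$$\operatorname{err}(\hat\beta)\ge c\min\{1,\ \eta+k\ln(M/k)/N\}.$$

Condition (5) holds for the logistic and smoothed hinge losses of [1]. It also holds for nonconvex losses whose left tail is $t^\gamma$ or $\ln^{1+\gamma}t$, with $0<\gamma<1$. For the Lorenz loss the limit in (5) is $2$.

Part (ii) shows that (4) is minimax optimal when $\kappa$ is bounded, $s\asymp k$, and $N/k$ is at most a fixed power of $M/k$.

## 3 Conclusion and Future Work

This paper showed that the Lorenz loss lies at the boundary of noise tolerance. All its stationary points are constant-factor solutions, and faster growth destroys this property. Combined with quantile thresholding, it gives a minimax optimal sparse classifier that reads a vanishing fraction of a large data matrix.

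The results have limits. They concern classifiers without an intercept, and corruption of the labels only. The selection guarantee lets removed variables return. The constants and the powers of $\kappa$ are not optimized, and we report no experiments. Strongly imbalanced classes and the piecewise linear responses of [1] remain to be studied.

## Convergence and Consistency Proofs

We first fix some notation. Sample averages are written $P_N$. The positive constants $c,C$ depend only on $a$ and may change between lines. We may assume that $\delta$ is below a small constant, since otherwise the error bounds are trivial.

Let $\psi=-\ell'$. Then $\psi(z)=2u/(1+u^2)$ with $u=(1-z)_+$. It vanishes on $[1,\infty)$, and
$$0\le\psi(z)\le\min\Big(1,\frac2{1+|z|}\Big),\qquad \psi\ge\frac45\ \text{ on }[0,\tfrac12],\qquad\psi(z)\ge\frac1{1+|z|}\ \text{ for }z\le0. \tag{6}$$

For $\Sigma$-unit vectors $w,w^*$, write $t=w^Tx$, $t^*=w^{*T}x$ and $\theta=\|w-w^*\|_\Sigma$. Integrating the bounds in (A) over strips and wedges gives
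$$P\{|t|\le r\}\le Cr,\qquad P\{r/4\le t\le r/2\}\ge cr\ \ (r\le a),\qquad P\{tt^*\le0\}\le C\theta. \tag{7}$$

For a margin width $r\in(0,\infty]$, set $\bar r=\min(r,1)$ and
$$\zeta_h=\frac{|h^Tx|}{1+|t|/r}.$$
By (6), the term of an example in $\langle G(w/r),h\rangle$ is at most $2\zeta_h$ in absolute value, whatever its label.

**Lemma 1.** *With probability at least $1-e^{-4s\Lambda}$, the following hold.*

*(a) For every intersection $A$ of at most four affine halfspaces with $4s$-sparse normals, $P_NA\le2PA+C\delta$ and $PA\le2P_NA+C\delta$.*

*(b) For all $4s$-sparse $\Sigma$-unit $w,h$, all $r\in(0,\infty]$, all $T\ge4$ and every set $E$ of examples,*
$$P_N[\mathbf 1_E\zeta_h]\le T|E|/N+C\bar re^{-cT}+C\delta.$$

*Proof.* By Sauer's lemma and a count of supports, the sets in (a) induce at most $\Pi=e^{Cs\Lambda}$ subsets of any $2N$ points. The relative Vapnik–Chervonenkis inequalities [22, Theorem 5.1] state that each of $\sup_A(PA-P_NA)/\sqrt{PA}$ and $\sup_A(P_NA-PA)/\sqrt{P_NA}$ exceeds $\gamma$ with probability at most $4\Pi e^{-N\gamma^2/4}$. Taking $\gamma^2=C\delta$ proves (a).

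For (b), first fix $w,h,r$ and $T\ge2$. There is a $\Sigma$-unit $v$, $\Sigma$-orthogonal to $w$, with $|h^Tx|\le|t|+|v^Tx|$. If $r\le1$, then $\zeta_h>T$ implies $|v^Tx|>T+|t|/r$. If $r>1$, it implies $|h^Tx|>T$. In both cases (A) gives
$$P\{\zeta_h>T\}\le C\bar re^{-cT}. \tag{8}$$
Hence $\mathbb E\exp\{c(\zeta_h-T)_+/2\}\le1+C\bar re^{-cT}$. By Chernoff's bound, with probability at least $1-e^{-\lambda}$,
$$P_N(\zeta_h-T)_+\le C(\bar re^{-cT}+\lambda/N). \tag{9}$$

On the $\Sigma$-unit sphere of each support, choose a symmetric $1/2$-net for $h$ and a $\delta^3$-net for $w$. Let $r$ be $\infty$ or a power of two in $[\delta/2,1]$. Let $T$ be an integer between $2$ and $T_1=2+\lceil c^{-1}\ln(1/\delta)\rceil$. Since $\ln(1/\delta)\le\Lambda$, there are at most $e^{Cs\Lambda}$ choices. So (9) holds for all of them with $\lambda/N=C\delta$.

We now pass from the nets to all vectors. Every unit $h$ is twice a convex combination of net points, and $(\zeta_h-T)_+$ is convex in $h$. Thus (9) extends to all $h$, with $2T$ in place of $T$ on the left. The case $r=\infty$ gives
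$$P_N|h^Tx|\le C,\qquad P_N(|h^Tx|-2T_1)_+\le C\delta. \tag{10}$$
Replacing $w$ by its nearest net point $w'$ changes $\zeta_h$ by at most
$$|h^Tx|\min\Big(1,\frac{|(w-w')^Tx|}r\Big)\le\frac{2T_1}{r}|(w-w')^Tx|+(|h^Tx|-2T_1)_+. \tag{11}$$
By (10), the sample average of the right side is at most $CT_1\delta^2+C\delta\le C\delta$.

Monotonicity extends the bound to all $r$ and all $T\ge4$, with new constants. Finally, $\mathbf 1_E\zeta_h\le T\mathbf 1_E+(\zeta_h-T)_+$. $\Box$

The event of Lemma 1 does not involve the labels or $\beta^*$. Parts (i) and (ii) are deterministic on this event.

**Lemma 2.** *Let $w^*=\beta^*/\|\beta^*\|_\Sigma$. Let $w$ be $s$-sparse and $\Sigma$-unit, and let $R$ be calibrated for $w$. Put $r=1/R$ and $G=G(Rw)$. Let $\mathcal A$ be the active set and $\mathcal M=\{i:y_it_i\le0\}$. Then*
$$\bar r+|\mathcal A|/N\le C(\theta+\varepsilon),\qquad|\mathcal M|/N\le C(r+\delta). \tag{12}$$
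*Moreover, there is a constant $C_1\ge1$ such that*
$$|\langle G,h\rangle|\le C(\theta+\varepsilon)\|h\|_\Sigma\quad\text{for all $3s$-sparse }h, \tag{13}$$
$$\langle G,w^*\rangle\ge c\theta^2\quad\text{whenever }\theta\ge C_1\varepsilon. \tag{14}$$

*Proof.* Write $z=Ryt$ and $E=\{i:y_it_i^*\le0\}$, so that $|E|=\eta N$. Lemma 1(a) and (7) give $|\mathcal M|/N\le C(\theta+\varepsilon)$.

*The margin is not too wide.* Let $r_0=\min(r,a)$. An example outside $\mathcal M$ with $r_0/4\le t\le r_0/2$ has $\psi(z)yt\ge r_0/5$. The first condition in (2) says $P_N[\psi(z)yt]\le0$, and only examples in $\mathcal M$ contribute negative terms. Therefore
$$\frac{r_0}5\big(cr_0-C(\theta+\varepsilon)\big)\le2P_N[\mathbf 1_{\mathcal M}\zeta_w].$$
If $r\le a$, we use $\zeta_w\le r$ and obtain $r\le C(\theta+\varepsilon)$. If $r>a$, Lemma 1(b) gives $c\le CT(\theta+\varepsilon)+Ce^{-cT}$, and a large constant $T$ yields $\theta+\varepsilon\ge c$. In both cases $\bar r\le C(\theta+\varepsilon)$.

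The bound on $|\mathcal A|$ follows from $\mathcal A\subset\mathcal M\cup\{|t|<r\}$. Then $|\langle G,h\rangle|\le2P_N[\mathbf 1_{\mathcal A}\zeta_h]$, and Lemma 1(b) with $T=4$ proves (13).

*The margin is not too narrow.* We may assume $R>0$. The second condition in (2) says $P_N[z\psi(z)]\ge-\delta^2$. The function $z\psi(z)$ is at most $1$ on $(0,1)$, nonpositive elsewhere, and at most $-1/2$ for $z\le-1$. Hence
$$\tfrac12P_N\{z\le-1\}\le P_N\{|t|<r\}+\delta^2\le C(r+\delta).$$
Since $\mathcal M\subset\{z\le-1\}\cup\{|t|<r\}$, this completes (12).

*The correct labels dominate.* Suppose $\theta\ge C_1\varepsilon$ and put $v=(w^*-w)/\theta$. There are a $2s$-sparse $\Sigma$-unit $m$, $\Sigma$-orthogonal to $v$, and $\gamma\in[0,1]$ such that
$$w=\gamma m-\tfrac\theta2v,\qquad w^*=\gamma m+\tfrac\theta2v.$$
By (A), the rectangle
$$W=\{a/4\le v^Tx\le a/2,\ |m^Tx|\le a\theta/16\}$$
has probability at least $c\theta$. On it, $t^*\ge a\theta/16$ and $-\theta\le t<0$.

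For large $C_1$, Lemma 1(a) shows that $W\setminus E$ contains at least $c\theta N$ examples. They all belong to $\mathcal M$, so (12) gives $r\ge c\theta$. They therefore have $-C\le z\le0$, and so $\psi(z)\ge c$. Every example outside $E$ contributes a nonnegative term to $\langle G,w^*\rangle=P_N[\psi(z)yt^*]$. Since $t^*=t+\theta v^Tx$, we get
$$\langle G,w^*\rangle\ge c\theta^2-2P_N[\mathbf 1_E\zeta_w]-2\theta P_N[\mathbf 1_E\zeta_v].$$

By Lemma 1(b) and $\bar r\le C\theta$, both averages are at most $\Delta=C(T\varepsilon+\theta e^{-cT})$. The first is also at most $C\theta\Delta$. Indeed, if $r\le1$ it is at most $r\eta$, and if $r>1$ then $\theta\ge c$. Thus
$$\langle G,w^*\rangle\ge\theta^2\big(c-CT/C_1-Ce^{-cT}\big).$$
These constants do not change when $C_1$ is increased. Choosing first $T$ and then $C_1$ large proves (14). $\Box$

**Part (i):** Let $\beta\ne0$ be stationary on $S$, and write $\beta=Rw$ with $\|w\|_\Sigma=1$. Both $w$ and $w^*$ are supported on $S$, so $\langle G,w\rangle=\langle G,w^*\rangle=0$. Thus $R$ is calibrated, and (14) forces $\theta<C_1\varepsilon$. Now apply (7).

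If $\beta=0$ is stationary, then $R=0$ is calibrated for $w=w^*$, and (12) gives $1\le C\varepsilon$.

**Part (ii):** We begin with one update $b\mapsto b^+$, assuming
$$\langle G,b\rangle\langle b,b^*\rangle\le0. \tag{15}$$
Let $w=b/\|b\|_\Sigma$, $d=\|b-b^*\|_2$ and $d^+=\|b^+-b^*\|_2$. In any norm, the normalizations of two vectors $p,q$ are at distance at most $2\|p-q\|/\|p\|$. So (B) gives
$$d\le2\sqrt\kappa\,\theta,\qquad\theta\le2\sqrt\kappa\,d. \tag{16}$$

Put $G'=G-\langle G,b\rangle b$ and $v=b+\alpha G'$. Let $I$ be the $s$ indices kept by thresholding. Let $J$ be the union of $I$ and the supports of $b$ and $b^*$, and set $f=v_J-b^*$. Taking $h=G_J$ in (13) gives
$$\|G'_J\|_2\le\|G_J\|_2\le C(\theta+\varepsilon).$$

Let $D$ be the set of true variables outside $I$. At least $s-k$ indices of $I$ are not true variables, and $v_i=f_i$ at those indices. So $|v_j|\le\|f\|_2/\sqrt{s-k}$ for $j\in D$. Also
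$$v_I-b^*=f_{I\cup D}-v_D,\qquad \|v_I\|_2\ge\langle v,b\rangle=1.$$
The normalization is therefore a projection onto the unit ball, and it cannot increase the distance to $b^*$. It follows that
$$d^+\le\Big(1+\sqrt{k/(s-k)}\Big)\|f\|_2 .$$
When $s=M$ nothing is removed, and the factor is $1$.

If $\theta\ge C_1\varepsilon$, then (14) and (15) give $\langle G',b^*\rangle\ge\langle G,b^*\rangle\ge c\theta^2/\sqrt\kappa$. For small $c_0$, using (16),
$$\|f\|_2^2=d^2-2\alpha\langle G',b^*\rangle+\alpha^2\|G_J'\|_2^2\le d^2-c\theta^2/\kappa\le(1-c/\kappa^2)d^2.$$
If $\theta<C_1\varepsilon$, then $\|f\|_2\le d+C\alpha\varepsilon\le C\sqrt\kappa\,\varepsilon$. For large $C_0$ we conclude that
$$d^+\le\begin{cases}(1-c/\kappa^2)\,d,&\theta\ge C_1\varepsilon,\\ C\sqrt\kappa\,\varepsilon,&\theta<C_1\varepsilon.\end{cases} \tag{17}$$

At a solution of (3), $G$ vanishes on the support of $\beta$. So its scale is calibrated, (15) holds, and $b^+=b$. The first case of (17) is then impossible, which proves the claim about fixed points.

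For the iterates we may assume that $\sqrt\kappa\,\varepsilon$ is below a small constant. The last step of Part (i) then shows that $\langle G(0),w^*\rangle>0$. Hence $R=0$ is calibrated for $w=-w^*$. Lemma 2 with $\theta=2$ gives $\langle G(0),b^*\rangle\ge c/\sqrt\kappa$ and $\|\Theta^\#(G(0);s)\|_2\le C$. Any discarded entry is at most $C/\sqrt s$ in magnitude, so for $s<M$
$$\langle\Theta^\#(G(0);s),b^*\rangle\ge c/\sqrt\kappa-C\sqrt{k/s}>0.$$
For $s=M$ there is nothing to subtract. Thus $d\le\sqrt2$ initially.

The inequality $d\le\sqrt2$ implies (15) and is preserved by (17). After $j$ iterations,
$$d\le\max\big\{\sqrt2(1-c/\kappa^2)^j,\ C\sqrt\kappa\,\varepsilon\big\}.$$
Since $\varepsilon\ge e^{-\Lambda}$, this together with (16) and (7) proves (4).

**Part (iii):** For a stage with $n$ examples, put $\delta_n=s\Lambda/n$. These examples have i.i.d. features, so Lemma 1 applies with $\delta_n$. By the hypergeometric Chernoff bound, at most $2\eta n+Cs\Lambda$ of them are errors of $\beta^*$, except with probability $e^{-4s\Lambda}$. There are at most $4\Lambda$ stages, so all these events hold with probability at least $1-e^{-s\Lambda}$.

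Now (17) holds in each stage with $\varepsilon\le C(\eta+\delta_n)$. We may assume $\sqrt\kappa\,\eta$ is small, and $\sqrt\kappa\,\delta_n\le1/C_0$ is small too. The choice of $T_0$ gives $d\le C\sqrt\kappa(\eta+\delta_n)$ at the end of the first stage. Each later stage starts within twice its own bound, stays within twice that bound, and ends within it. This proves (4) if there is no early stop.

If the algorithm stops in a stage of size $n$, then $n>n_0$, and (12) and (16) give
$$Ks\Lambda<|\mathcal A|\le C\kappa(\eta n+s\Lambda).$$
For large $C_0$ this forces $\delta_n\le\eta$, so (4) already holds.

An iteration reads at most $sn+n_0M$ entries. The stage sizes are at least $n_0$ and sum to at most $3N$, and there are at most $4\Lambda$ stages. Summing gives the stated cost.

**Part (iv):** It suffices to prove (13) and (14) with $\xi$ in place of $\varepsilon$, and to check that $\varepsilon$ is small, as needed at $\beta=0$. We may assume $\tau+\delta\le c_0$.

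Lemma 1(a) also applies to the sets $\{y^\circ t\le0\}$. So $\varepsilon\le C(\nu+\tau+\delta)$, which is small.

Let $C_2$ be a large constant. If $\nu\le C_2(\tau+\delta)$, then $\varepsilon$ is at most a constant times $\xi$ and Lemma 2 suffices. It also suffices if $\theta\ge C_1\varepsilon$. There remains the case
$$\nu\ge C_2(\tau+\delta),\qquad\theta\le C\nu.$$
Every classifier has error at least $\nu$ for $y^\circ$, so $|\mathcal M|/N\ge\nu/2-C\delta-\tau$. For large $C_2$ and small $c_0$, (12) gives
$$c\nu\le r\le C\nu\le a, \tag{18}$$
with constants independent of $C_2$.

*Passing to the population.* Put $\beta=Rw$, $z^\circ=y^\circ\beta^Tx$ and $G^\circ=\mathbb E[\psi(z^\circ)y^\circ x]$. By (7) and (18), $P\{z^\circ<1\}\le C\nu$. By (8), for $\Sigma$-unit $h$, the variables $\psi(z^\circ)y^\circ h^Tx$ and $z^\circ\psi(z^\circ)$ have $j$-th absolute moments at most $C^jj!\,\nu$.

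Bernstein's inequality bounds both sampling errors by $C\sqrt{\nu\delta}$, simultaneously over a $1/2$-net for $4s$-sparse $h$ and a $\delta^2$-net for the vectors $\beta$ under consideration. The failure probability is at most $e^{-4s\Lambda}$. Linearity extends the bound to all such $h$. The functions $\psi(z)$ and $z\psi(z)$ are bounded and Lipschitz, so the truncation in (11) extends it to all such $\beta$, at a cost of $C\delta$.

Changing $\tau N$ labels changes $P_N[z\psi(z)]$ by at most $4\tau$. It changes $\langle G,h\rangle$ by at most $C\xi$, by Lemma 1(b) with $T=4+c^{-1}\ln(e+\nu/\tau)$. Together with (2), this gives
$$|\langle G-G^\circ,h\rangle|\le C\xi\|h\|_\Sigma,\qquad\mathbb E[z^\circ\psi(z^\circ)]\ge-C\nu/\sqrt{C_2}. \tag{19}$$

*The average curvature is positive.* For $z<1$ and $u=1-z$, direct calculation gives
$$\ell''(z)-z\psi(z)=\frac{2z^2(1+u+u^2)}{(1+u^2)^2}\ge0. \tag{20}$$
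Both terms on the left vanish for $z>1$. The right side is at least $c$ for $1/4\le|z|\le1/2$, and $z^\circ$ lies in this range with probability at least $cr$.

Let $B=\mathbb E\ell''(z^\circ)$. By (18)–(20), $B\ge c\nu$ for large $C_2$. Also $B\le2P\{z^\circ<1\}\le C\nu$. Hence $c\le BR\le C$.

If $h$ is $\Sigma$-orthogonal to $w^*$, then $h^Tx$ is independent of $(t^*,y^\circ)$. Gaussian integration by parts, conditionally on $(t^*,y^\circ)$, gives
$$\langle G^\circ,h\rangle=-BR\,w^T\Sigma h. \tag{21}$$
Write $w=\cos\phi\,w^*+\sin\phi\,v$, where $v$ is $\Sigma$-unit and $\Sigma$-orthogonal to $w^*$. Since $\theta$ is small, $\theta/2\le\sin\phi\le\theta$ and $\cos\phi\ge1/2$. By (19) and (21),
$$\langle G,v\rangle\le-c\theta+C\xi,\qquad|\langle G,h\rangle|\le C(\theta+\xi)\|h\|_\Sigma$$
for every $4s$-sparse $h$ that is $\Sigma$-orthogonal to $w^*$.

Finally, $|\langle G,w\rangle|\le\delta^2$ by (2) and (18), and
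$$\cos\phi\,\langle G,w^*\rangle=\langle G,w\rangle-\sin\phi\,\langle G,v\rangle.$$
Thus $|\langle G,w^*\rangle|\le C(\theta+\xi)$, which gives (13) after splitting $h$ along $w^*$. The right side is also at least $c\theta^2-C\theta\xi-\delta^2$, which gives (14) when $\theta\ge C\xi$. $\Box$

## Lower Bound Proofs

**Part (i):** Take $\beta^*=(1,0)$ and write $x=(x^{(1)},x^{(2)})$. Here constants may depend on the loss. Fix a large $T$, and choose $\gamma=O_T(\eta)$ so that $A=(0,\gamma)\times(T,T+1)$ has probability $\eta/2$. Let $\sigma$ be an independent sign that equals $-1$ with probability $\eta/2$. Set
$$y=\sigma\operatorname{sign}(x^{(1)})\ \text{ outside }A,\qquad y=-\sigma\ \text{ on }A.$$
For small $\eta$ the origin is not stationary, since $\mathbb E[yx^{(1)}]>0$.

Suppose that, along a sequence $\eta\to0$, there are stationary points $\beta=Rw$ with $\|w\|_2=1$ and $\operatorname{err}(\beta)\le Q\eta$. The angle between $w$ and $\beta^*$ is then at most $\pi Q\eta$.

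Let $t=w^Tx$ and $z=Ryt$. Stationarity along $\beta$ says $\mathbb E[z\tilde\psi(z)]=0$. The positive part is at most $\mathbb E[R|t|\tilde\psi(R|t|)]\le C/R$. Given almost any $x$, we have $z<0$ with probability at least $\eta/2$. Considering the event $|t|\ge1$, we obtain
$$R\eta\inf_{q\ge R}q\tilde\psi(-q)\le C.$$
By (5), this forces $R\eta\to0$. Hence $\beta^Tx\to0$ uniformly on $A$.

Let $v$ be the unit vector orthogonal to $w$ and close to $(0,1)$, and consider $\mathbb E[\tilde\psi(z)y\,v^Tx]$. With labels $\sigma\operatorname{sign}(t)$ it would vanish by independence. Passing to the labels $\sigma\operatorname{sign}(x^{(1)})$ affects two wedges and changes it by at most $CQ\eta$. Reversing the labels on $A$ then adds
$$-(1-\eta)\,\mathbb E\big[\mathbf 1_A\{\tilde\psi(\beta^Tx)+\tilde\psi(-\beta^Tx)\}v^Tx\big]\le-(1-o(1))\tilde\psi(0)T\eta.$$
For $T>2CQ/\tilde\psi(0)$ the total is negative, contradicting stationarity.

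**Part (ii):** We prove the two terms separately.

Choose two $2$-sparse classifiers that disagree with probability $\eta/4$. By Markov's inequality, with probability at least $3/4$ they disagree on at most $\eta N$ examples. On this event the adversary can turn the labels of the second into those of the first. Any output has error at least $\eta/8$ relative to one of them. So for one of the two, the estimator has this error with probability at least $3/8$.

For the sampling term, the Gilbert–Varshamov bound gives a set $V$ of $(k-1)$-sparse unit vectors in $\mathbb R^{M-1}$ with pairwise distances at least $1/2$ and $\ln|V|\ge\max\{ck\ln(M/k),\ln16\}$. For $0<\gamma\le1$, the classifiers $\beta_v=(1,\gamma v)$ disagree pairwise with probability at least $c\gamma$.

Draw $v$ uniformly from $V$ and use noiseless labels. Given $x^{(1)}$, the label differs from $\operatorname{sign}(x^{(1)})$ with probability $\Phi(-|x^{(1)}|/\gamma)$, where $\Phi$ is the standard normal distribution function. With $H_2$ the binary entropy, the mutual information between $v$ and the data is at most
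$$N\,\mathbb E\,H_2\big(\Phi(-|x^{(1)}|/\gamma)\big)\le CN\gamma.$$
Take $\gamma=\min\{1,\ln|V|/(4CN)\}$. By Fano's inequality, every decoder misses $v$ with probability at least $1/2$. Decoding to the nearest classifier shows that, for some $v$, the estimator has error at least $c\gamma$ with probability at least $1/2$. $\Box$
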